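\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Hg}{H_{\rm g}}

\begin{document}
\title{The Maxwell Threshold of Counter Braids\\ with Large Left Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A counter braid (CB) stores the sizes of many flows in a smaller number of shared counters. Rosnes and Graell i Amat conjectured that the area threshold of single-layer CBs is the threshold of the Maxwell decoder, and can therefore be reached by maximum \emph{a posteriori} (MAP) decoding. In this work, we determine the area, MAP, and Maxwell thresholds of the random ensemble to first order as the left degree $k$ grows. For independent, identically distributed flow sizes with a finite moment of some positive order, the three thresholds in counters per flow, multiplied by $\ln k$, tend to $\epsilon$, $2H$, and $2\Hg$. Here, $\epsilon\in(0,1)$ is the probability that a flow exceeds the minimum size, $H$ is the flow size entropy, and $\Hg$ is the entropy of the geometric distribution with the same minimum and mean. Thus, the conjecture fails for every such distribution once $k$ is large, and Maxwell decoding matches MAP decoding to first order only for geometric flows. Finally, we show that the dependence on the mean can be avoided. When large flows have a fixed distribution with finite mean, a structured CB attains the MAP constant under Maxwell decoding in the limit $k\to\infty$ followed by $\epsilon\to0$.
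\end{abstract}

\section{Introduction}

Counter braids (CBs) were introduced by Lu \emph{et al.} \cite{lu07,lu08} for per-flow measurement. Each flow increments a few counters, chosen according to a sparse graph, and the flow sizes are decoded afterwards. With a decoder that knows the flow size distribution, the memory can approach the entropy \cite{lu07}. The belief propagation (BP) decoder of \cite{lu08} uses much less prior information. It knows only the minimum flow size, and it computes upper and lower bounds that are always valid.

Rosnes and Graell i Amat \cite{ros15,ros18} studied the Maxwell decoder \cite{mea08}, which completes BP by guessing. They derived an area threshold from the density evolution of BP, and conjectured that it equals the Maxwell decoding threshold, so that MAP decoding succeeds up to it as well \cite[Conj.~1]{ros15}. They also found numerically that spatially-coupled CBs stop short of the area threshold, and asked whether another coupling would reach it.

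In this paper, we compute the area, MAP, and Maxwell thresholds to first order in the left degree $k$, assuming a finite moment of some positive order (Theorem~\ref{th:main}). The three limits depend on three different features of the flow size distribution: the fraction of large flows, the entropy, and the mean. This disproves the conjecture for each such distribution and all large $k$. We also give a counterexample for every $k\geq4$ (Corollary~\ref{cor:conj}). When large flows are rare, the random graph loses a factor equal to their mean excess size under Maxwell decoding. If this mean is finite, a structured graph removes the loss asymptotically (Theorem~\ref{th:design}).

The constant $2H$ is the sparse-graph counterpart of results on coin weighing and pooled data with dense matrices \cite{erd63,ala19,sca17}, and follows from standard arguments. The constant $2\Hg$ resembles the rates of random codes under mismatched decoding \cite{csi95,lap96}. Our main contribution is the converse for this constant (Theorem~\ref{th:converse}). Between the two thresholds the counters carry enough information to identify the flows, so an entropy bound does not apply, and a second exact integer solution must be found. We use a weighted second moment, as Achlioptas and Peres did for satisfiability \cite{ach04}. As in \cite{coj16}, the marginals of the solutions necessarily depend on the graph. Our way around this difficulty is to confine that dependence to a small set of \emph{reserve} flows.

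\section{Counter Braids}

We consider a single layer of counters that do not overflow. There are $n$ flows and $m=\lceil\beta n\rceil$ counters. Each flow has $k$ sockets, and each socket is attached to an independent, uniformly random counter. Let $a_{cf}$ be the number of sockets of flow $f$ at counter $c$, let $A=(a_{cf})$, and let $a_f$ be the column of $f$. The counter degrees are asymptotically Poisson with mean $\gamma=k/\beta$, as in \cite{ros15}.

We subtract the minimum size from all flows. The resulting sizes $\x=(x_1,\ldots,x_n)$ are independent of $A$ and of each other, with distribution $P$ on $\N=\{0,1,\ldots\}$. A flow is \emph{large} if $x_f>0$. We write $\epsilon=1-P(0)$ and $\mu=\E x_f$, and $H(P)$ is the entropy in nats. Among distributions on $\N$ with mean $\mu$, only the geometric one attains the maximum entropy
\[
\Hg(\mu)\triangleq(1+\mu)\ln(1+\mu)-\mu\ln\mu .
\]
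We set $\Hg(\infty)=\infty$.

\subsection{Decoders and Thresholds}

A decoder is given $A$ and $A\x$. The Maxwell decoder guesses a flow size whenever BP stops, and discards the guesses that lead to a contradiction. It is not written out in \cite{ros15}. As for erasure codes \cite{mea08}, we take its output to be the complete list
\[
\mathcal{L}\triangleq\{\x'\in\N^n \mid A\x'=A\x\}.
\]
It recovers a flow if all members of $\mathcal{L}$ agree on that flow. The MAP decoder outputs the most probable size of each flow.

\begin{definition}
A decoder is \emph{reliable} if the expected fraction of flows that it fails to recover tends to zero as $n\to\infty$. We denote by $\beta_{\rm M}(k)$ and $\beta_{\rm MAP}(k)$ the infimum of the values of $\beta$ at which the Maxwell decoder and the MAP decoder, respectively, are reliable.
\end{definition}

\subsection{Area Threshold}

Let $g(y)=1-\exp(-\gamma(1-{\rm e}^{-\gamma y})^{k-1})$. The area threshold equals the potential threshold \cite[Th.~1]{ros15}, \cite{ros18}, that is,
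\begin{equation}\label{eq:area}
\bar\epsilon(k,\beta)=\min\left\{1,\ \inf_{0<y\leq1}\frac{k}{g(y)^k}\left(yg(y)-\int_0^yg(z)\,{\rm d}z\right)\right\}.
\end{equation}
We put $\beta_{\rm A}(k)\triangleq\inf\{\beta \mid \bar\epsilon(k,\beta)>\epsilon\}$. The conjecture of \cite{ros15} implies that both decoders are reliable whenever $\epsilon<\bar\epsilon(k,\beta)$.

Throughout, $n\to\infty$ first, and ``with high probability'' (w.h.p.) refers to this limit. Unless stated otherwise, $o(1)$ refers to the subsequent limit $k\to\infty$. We will often use that
\begin{equation}\label{eq:loggamma}
\beta\ln\gamma\leq b+o(1)\quad\text{uniformly for }0<\beta\leq b/\ln k .
\end{equation}

\section{Asymptotic Analysis for Large Left Degree}

\begin{theorem}\label{th:main}
Suppose that $0<\epsilon<1$ and that $\E x_f^a<\infty$ for some $a>0$. Then, as $k\to\infty$,
\[
\beta_{\rm A}(k)\ln k\to\epsilon,\qquad
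\beta_{\rm MAP}(k)\ln k\to2H(P),\qquad
\beta_{\rm M}(k)\ln k\to2\Hg(\mu).
\]
\end{theorem}

In this section, we prove everything except the lower bound on $\beta_{\rm M}$, which is the subject of Section~\ref{sec:maxwell}.

\subsection{The Area Threshold}

\begin{lemma}\label{lem:area}
For $0<\epsilon<1$, we have $\beta_{\rm A}(k)\ln k\to\epsilon$.
\end{lemma}
\begin{IEEEproof}
The bracket in (\ref{eq:area}) equals $\int_0^{g(y)}g^{-1}(v)\,{\rm d}v$. Since $g(y)\leq\gamma(1-{\rm e}^{-\gamma y})^{k-1}$, we have $\gamma g^{-1}(v)\geq\sum_{r\geq1}(v/\gamma)^{r/(k-1)}/r$. Integrating, and using $g(y)\leq1$, gives
\begin{equation}\label{eq:arealower}
\bar\epsilon\geq\min\left\{1,\ \beta\sum_{r=1}^{k-1}\frac{\gamma^{-r/(k-1)}}{r\,(1+r/(k-1))}\right\}.
\end{equation}
For $\beta=b/\ln k$, the terms with $r\leq k/\ln^2k$ show that $\bar\epsilon\geq\min\{1,b-o(1)\}$.

Conversely, $1-g(y)\leq{\rm e}^{-\gamma/{\rm e}}$ when $\gamma y\geq\ln k$. For $\beta\leq b/\ln k$, the choice $y=1$ therefore gives
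\[
\bar\epsilon\leq\frac{\beta\ln k+k{\rm e}^{-\gamma/{\rm e}}}{(1-{\rm e}^{-\gamma/{\rm e}})^k}\leq b+o(1).
\]
\end{IEEEproof}

\subsection{A Converse for All Decoders}

\begin{lemma}\label{lem:entropy}
Let $b<2H(P)$, let $k$ be large, and let $\beta\leq b/\ln k$. Then no decoder is reliable. The same holds for any sequence of $0/1$ matrices with at most $\lceil\beta n\rceil$ rows and column weights at most $k$.
\end{lemma}
\begin{IEEEproof}
In both cases, $\limsup_n n^{-1}\E\sum_{c,f}a_{cf}^2\leq k$. Reveal the positions and sizes of the flows that exceed a constant $T$. The remaining entropy is $nH_T$, and $H_T>b/2$ for large $T$. Given $A$ and the revealed flows, counter $c$ has variance at most $T^2\sum_fa_{cf}^2$. An integer random variable with variance $v$ has entropy at most $\frac12\ln(2\pi{\rm e}(v+\frac1{12}))$. By Jensen's inequality and (\ref{eq:loggamma}), for large $n$ the counters have conditional entropy at most
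\[
\tfrac m2\ln\left(2\pi{\rm e}(T^2\gamma+1)\right)\leq n\,(b/2+o(1)).
\]
Fano's inequality on the alphabet $\{0,\ldots,T\}$ completes the proof.
\end{IEEEproof}

\subsection{Achievability}

\begin{lemma}\label{lem:first}
Fix $a,h,C>0$ and $b>2h$. Let $\mathcal{X}\subset\N^n$ have at most ${\rm e}^{hn}$ elements, each satisfying $\sum_f(1+x_f)^a\leq Cn$. If $k$ is large and $\beta=b/\ln k$, then, uniformly in $\x\in\mathcal{X}$, w.h.p.\ no other $\x'\in\mathcal{X}$ satisfies $A\x'=A\x$.
\end{lemma}
\begin{IEEEproof}
Let $z=\x'-\x$ have $w=\delta n$ nonzero entries, let $j=\lfloor kw/2\rfloor$, and let $\psi(\theta)=m^{-1}\sum_c{\rm e}^{{\rm i}\theta_c}$, with $\theta$ uniform on $[0,2\pi)^m$. Multiplication by a nonzero integer preserves the uniform distribution modulo $2\pi$. H\"older's inequality thus gives
\[
\Pr(Az=0)=\E\prod_{f:\,z_f\neq0}\psi(z_f\theta)^k\leq\E|\psi(\theta)|^{2j}.
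\]
The right-hand side is the probability that two independent allocations of $j$ balls to $m$ cells have the same occupancies. It is at most the largest probability of an occupancy vector. Hence,
\begin{equation}\label{eq:collision}
\Pr(Az=0)\leq\min\left\{(j/m)^j,\ {\rm e}\sqrt j\,(1+j/m)^{-m/2}\right\}.
\end{equation}
For the second bound, view the occupancies as independent Poisson variables of mean $j/m$ conditioned on their sum. The condition has probability at least $1/({\rm e}\sqrt j)$, and no Poisson$(\lambda)$ probability exceeds $(1+\lambda)^{-1/2}$.

On a given set of $w$ positions, $\prod_f(1+x'_f)^2\leq(C/\delta)^{2w/a}$ by the inequality of the means. The reciprocals of these products sum to at most $2^w$. So at most $({\rm e}/\delta)^{C_1w}$ elements of $\mathcal{X}$ are at distance $w$ from $\x$, where $C_1$ depends only on $a$ and $C$. Fix $\delta_1\in(0,1)$ with $C_1\delta_1\ln({\rm e}/\delta_1)<b/5$.

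For $\delta\leq\gamma^{-2}$, the first bound in (\ref{eq:collision}) is at most $\delta^{kw/6}$. For large $k$, these distances contribute at most $\sum_{w\leq n/\gamma^2}(w/n)^w$, which vanishes as $n\to\infty$. For the other distances, the second bound is at most ${\rm e}\sqrt j\,{\rm e}^{-nE(\delta)}$, where $E(\delta)=\frac\beta2\ln(1+\gamma\delta/4)$. There are three ranges.
\begin{itemize}
\item If $\gamma^{-2}<\delta\leq\gamma^{-1/2}$, concavity gives $E(\delta)\geq\frac12\beta\sqrt\gamma\,\delta\geq2C_1\delta\ln({\rm e}/\delta)$.
\item If $\gamma^{-1/2}<\delta\leq\delta_1$, then $E(\delta)\geq b/4-o(1)$, while $C_1\delta\ln({\rm e}/\delta)<b/5$.
\item If $\delta>\delta_1$, then $E(\delta)\geq b/2-o(1)>h$.
\end{itemize}
In each range the union bound is exponentially small in $n$.
\end{IEEEproof}

For MAP decoding, apply Lemma~\ref{lem:first} to the vectors that have probability at least ${\rm e}^{-hn}$ and satisfy the moment bound, with $h>H(P)$ and $C>\E(1+x_f)^a$. This set contains $\x$ w.h.p. Together with Lemma~\ref{lem:entropy}, this proves the second limit of Theorem~\ref{th:main}.

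For Maxwell decoding, all columns of $A$ sum to $k$, so all members of $\mathcal{L}$ have the same total size. For $\mu'>\mu$, this total is at most $\mu'n$ w.h.p., and at most ${\rm e}^{n\Hg(\mu')}$ vectors have such a total. Lemma~\ref{lem:first} with $a=1$ gives $\limsup_k\beta_{\rm M}(k)\ln k\leq2\Hg(\mu)$.

\subsection{Consequences for the Conjecture}

\begin{corollary}\label{cor:conj}
\begin{enumerate}
\item For every $P$ as in Theorem~\ref{th:main}, $\beta_{\rm A}(k)<\beta_{\rm M}(k)$ for all large $k$.
\item If $0<\epsilon\leq1/2$ and $k$ is large, there is a $\beta$ with $\epsilon<\bar\epsilon(k,\beta)$ at which no decoder is reliable, either on the ensemble or on any sequence of simple graphs with left degree at most $k$.
\item For every $k\geq4$ and all sufficiently small $\beta$, there is a distribution on $\{0,1\}$ with $\epsilon<\bar\epsilon(k,\beta)$ for which MAP decoding of the ensemble is not reliable.
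\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By concavity, $\Hg(\mu)\geq\Hg(\epsilon)\geq2\epsilon\ln2$. Also, $H(P)\geq2\epsilon\ln2$ if $\epsilon\leq1/2$. Part 1 now follows from Theorem~\ref{th:main}, and part 2 from Lemmas~\ref{lem:area} and~\ref{lem:entropy}.

For part 3, let $\epsilon=2.9\,\gamma^{-k/(k-1)}$. The first term of (\ref{eq:arealower}) gives $\bar\epsilon\geq(k-1)\gamma^{-k/(k-1)}>\epsilon$ for large $\gamma$. A counter has mean at most $\gamma\epsilon$, so reliable decoding requires $H(P)\leq\beta\Hg(\gamma\epsilon)$. However, as $\gamma\to\infty$ with $k$ fixed,
\[
\frac{H(P)-\beta\Hg(\gamma\epsilon)}{\epsilon}
=\ln\frac{\rm e}\epsilon-k\ln\frac{\rm e}{\gamma\epsilon}+o(1)\to(k-1)\ln\frac{2.9}{\rm e}>0 .
\]
\end{IEEEproof}

Parts 2 and 3 do not depend on how the Maxwell decoder is defined. Part 2 also shows that, for these parameters, no coupling reaches the area threshold.

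\section{Maxwell Decoder}\label{sec:maxwell}

The following theorem completes the proof of Theorem~\ref{th:main}. It needs no moment assumption.

\begin{theorem}\label{th:converse}
Let $\epsilon>0$ and $0<b<2\Hg(\mu)$. There are $k_0$ and $\eta'>0$ such that the following holds for all $k\geq k_0$ and $0<\beta\leq b/\ln k$. With probability bounded away from zero as $n\to\infty$, the list $\mathcal{L}$ contains a vector that differs from $\x$ in at least $\eta'n$ positions.
\end{theorem}

A change that keeps the sizes $\min\{x_f,T\}$ nonnegative also keeps $\x$ nonnegative. By taking $T$ large, we may therefore assume that $P$ has a finite support $\T$. Fix $M\geq2$ and a distribution $q$ on $\{0,\ldots,M\}$ with positive masses, mean $\mu$, and $H(q)>b/2$. A truncated geometric distribution with a suitable ratio will do.

We will replace most flow sizes by sizes with empirical distribution $q$. On average, such a replacement changes each counter by an amount of order $\sqrt\gamma$. We cancel this bias exactly by a fractional change of the reserve flows, and round that change at random. The remaining flows then face targets with zero bias, and the second moment method applies to them.

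Constants denoted by $C$ do not depend on $k$, $\beta$, or $n$. Constants denoted by $K$ may depend on $k$ and $\beta$, but not on $n$. Both may change from line to line. All estimates are uniform in $\beta\leq b/\ln k$. In particular, $\beta=o(1)$ and $\gamma\geq k$.

We use the following standard \emph{anticoncentration bound}. Suppose that $N$ terms of a sum of independent random vectors each put mass at least $\zeta$ on every point of some translate of a fixed set of $j+1$ affinely independent points. Then no value of the sum has probability above $C(\zeta,j)N^{-j/2}$. To see this, write each such term as a mixture that includes the uniform distribution on its $j+1$ points. Condition on the mixture components, and apply Stirling's formula to the resulting multinomial distribution.

\subsection{A Distribution at a Single Counter}

Consider $d=\sum_{t\in\T}d_t$ slots, of which $d_t$ have \emph{class} $t$. The \emph{count vector} of a labeling $\tau\in\{0,\ldots,M\}^d$ records the number $v_{ti}$ of slots with class $t$ and label $i$. Put $\kappa=|\T|M$. The lattice
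\[
\Lambda\triangleq\Big\{v\in\mathbb{Z}^{\T\times\{0,\ldots,M\}}\ \Big|\ \sum_iv_{ti}=0\text{ for all }t,\ \ \sum_{t,i}iv_{ti}=0\Big\}
\]
has rank $\kappa-1$. Fix a basis $e_1,\ldots,e_{\kappa-1}$, and let $h_i=(i-\mu)/{\rm Var}(q)$.

\begin{lemma}\label{lem:local}
There is a constant $C_0\geq1$, depending only on $P$ and $q$, with the following property for large $\gamma$. Let $P(t)\gamma/4\leq d_t\leq2\gamma$ for all $t$, let $|r|\leq\gamma/C_0$, and let $\mu d+r$ be an integer. Then there is a random labeling $\tau$, with density $W$ relative to $q^{\otimes d}$, such that
\begin{enumerate}
\item $\sum_j\tau_j=\mu d+r$ always,
\item $\Pr(\tau_j=i)=q_i(1+h_ir/d)$ for every slot $j$,
\item $W\leq B\sqrt\gamma$, where $B=C_0\exp(C_0r^2/\gamma)$, and
\item $W$ depends only on the count vector. The possible count vectors have all entries at least $\gamma/C_0$, and include a translate of $\{0,e_1,\ldots,e_{\kappa-1}\}$.
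\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The integer vectors with class totals $d_t$ and label sum $\mu d+r$ form a coset of $\Lambda$. Its affine span contains the point $\bar v_{ti}=d_tq_i(1+h_ir/d)$. In the coordinates given by the basis, round each coordinate of $\bar v$ to a neighboring integer without bias. Then add to each coordinate an independent uniform integer from $[-\sqrt\gamma,\sqrt\gamma]$. The result $V$ lies in the coset and satisfies
\[
\E V=\bar v,\qquad\|V-\bar v\|_\infty\leq C\sqrt\gamma,\qquad\Pr(V=v)\leq C\gamma^{-(\kappa-1)/2}.
\]
For large $C_0$ and $\gamma$, its entries are at least $\gamma/C_0$. Let $\tau$ be uniform among the labelings with count vector $V$. This gives properties 1, 2, and 4. By Stirling's formula, each possible count vector has probability at least $C^{-1}\gamma^{-\kappa/2}\exp(-Cr^2/\gamma)$ under $q^{\otimes d}$. Dividing gives property 3.
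\end{IEEEproof}

For a given $\gamma$, only finitely many densities $W$ arise in this way.

\subsection{Reserve Flows and the Core}

Fix $\eta>0$ such that
\begin{equation}\label{eq:eta}
\eta\leq\frac1{32C_0}\quad\text{and}\quad(1-\eta)(H(q)-\eta)>\frac b2 .
\end{equation}
From now on, constants may depend on $\eta$. The large flows among the first $\lfloor\eta n\rfloor$ flows are the \emph{reserve} flows. The other flows in this range keep their sizes, and we delete them from the graph. All remaining flows are \emph{main} flows, and the class of a main flow is its size. We condition on sizes for which all these groups have their expected proportions, up to an error that vanishes as $n\to\infty$.

A counter is expected to have $D\triangleq\epsilon\eta\gamma$ reserve sockets and $(1-\eta)P(t)\gamma$ sockets of class $t$. It is \emph{atypical} if one of these numbers is off by more than $\gamma^{2/3}$. Start from the set of atypical counters, and repeatedly add any counter that has at least four sockets from flows adjacent to the current set. The counters that stay outside this set form the \emph{core}. A flow is \emph{active} if all its sockets are in the core. Inactive flows will keep their sizes.

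Let $n_t$ be the number of active main flows of class $t$, and let $\mathcal{R}$ be the set of active reserve flows. For a core counter $c$, let $d_{ct}$ be its number of active sockets of class $t$, and put
\[
d_c=\sum_td_{ct},\qquad\Delta_c^*=\sum_td_{ct}(t-\mu).
\]

\begin{lemma}\label{lem:core}
For large $k$, and then large $n$, the following hold together with probability at least $1/2$.
\begin{enumerate}
\item $|\mathcal{R}|\geq\epsilon\eta n/2$ and $n_t\geq(1-\eta-o(1))P(t)n$.
\item Every core counter $c$ has $P(t)\gamma/4\leq d_{ct}\leq2\gamma$ and at most $2D$ reserve sockets, and $a_{cf}\leq3$ for $f\in\mathcal{R}$.
\item $\sum_{f,f'\in\mathcal{R}}(a_f\cdot a_{f'})^2\leq30\gamma^2m$.
\item There is a $\bar u\in[-1,1]^{\mathcal{R}}$ with $\sum_{f\in\mathcal{R}}a_{cf}\bar u_f=\Delta_c^*$ for every core counter $c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: The core.} For a set $J$ of counters, let $s_f(J)$ be the number of sockets of $f$ in $J$, and let ${\rm ex}(J)=\sum_f(s_f(J)-1)^+$. We claim that w.h.p.
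\begin{equation}\label{eq:sparse}
{\rm ex}(J)\leq2|J|\quad\text{whenever }|J|\leq\gamma^{-10}m.
\end{equation}
Put $j=|J|$, $p=j/m$, and $z=p^{-3/4}$. Since $kpz\leq1$, we have $\E z^{(s_f(J)-1)^+}\leq1+k^2p^2z$. Moreover, $nk^2p^2z\leq j$. A given set thus violates (\ref{eq:sparse}) with probability at most ${\rm e}^jp^{3j/2}$. The union bound is $\sum_j({\rm e}^2\sqrt{j/m})^j$, which vanishes as $n\to\infty$.

The empirical distribution of the counter degrees, by group, converges with its moments to the Poisson limit. By Chernoff's bound, the number $j_0$ of atypical counters and their total number of sockets are w.h.p.\ at most $\gamma^{-11}m$. Each added counter increases ${\rm ex}$ by at least four, so $j_0+1$ additions would violate (\ref{eq:sparse}). An added counter has at most $2\gamma$ sockets. Hence, only $o(1)n$ flows are inactive. A core counter has at most three inactive sockets, and (\ref{eq:sparse}) with $J=\{c\}$ gives $a_{cf}\leq3$. This proves properties 1 and 2.

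The sum in property 3, taken over all reserve flows, has expectation at most $n^2k^2/m+nk^2+K\leq2\gamma^2m+K$. So property 3 holds with probability at least $0.9$.

\emph{Step 2: An inequality for vectors without large entries.} For $\theta\in\mathbb{R}^m$, define
\[
S(\theta)=\sum_{f\text{ reserve}}|a_f\cdot\theta|,\qquad
\Delta=\sum_{f\text{ main}}(x_f-\mu)a_f,\qquad
\Phi(\theta)=|\Delta\cdot\theta|+\|\theta\|_1 .
\]
Let $\mathcal{V}=\{v \mid \|v\|_\infty\leq1,\ \|v\|_2^2\leq m/k\}$ and $\|\theta\|_*=\max_{v\in\mathcal{V}}v\cdot\theta$. For $v\in\mathcal{V}$, put $\omega_c=\sqrt{1-v_c^2}+{\rm i}v_c$. If $c_1,\ldots,c_k$ are the counters of $f$, then
\[
\E|a_f\cdot\theta|\geq\Big|\E\Big[\sum_j\theta_{c_j}\prod_l\omega_{c_l}\Big]\Big|
=\frac km\Big|\sum_c\theta_c\omega_c\Big|\,\Big|\frac1m\sum_c\omega_c\Big|^{k-1}
\geq\frac km|v\cdot\theta|\Big(1-\frac1k\Big)^{k-1}.
\]
Therefore, $\E S(\theta)\geq\frac D3\|\theta\|_*$.

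Let $\xi=\sum_{f\text{ reserve}}\varsigma_fa_f$, where the $\varsigma_f$ are independent uniform signs. The empirical distribution of the entries of $\xi$ converges, with its moments, to a centered compound Poisson distribution with bounded jumps and variance at most $C\gamma$. By Bernstein's inequality, w.h.p.\ the entries of magnitude above $\gamma^{2/3}$ have total magnitude at most $\gamma^{-20}m$. Also, $\|\xi\|_2^2\leq C\gamma m$ w.h.p. The other entries thus form a vector in $\max\{\gamma^{2/3},\sqrt{C\gamma k}\}\mathcal{V}$. As $\sqrt{\gamma k}=\gamma\sqrt\beta=o(1)D$, we obtain
\begin{equation}\label{eq:noise}
|\xi\cdot\theta|\leq o(1)D\|\theta\|_*+\gamma^{-20}m\|\theta\|_\infty\quad\text{for all }\theta.
\end{equation}
The same argument applies with $\Delta$ in place of $\xi$.

The contraction principle \cite{mei03} says that, for any deterministic function $F$, replacing $|a_f\cdot\theta|$ by $a_f\cdot\theta$ cannot decrease $\E\sup_\theta[\sum_f\varsigma_f|a_f\cdot\theta|-F(\theta)]$. Symmetrization and contraction give
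\[
\E\sup_{\|\theta\|_\infty\leq1}\left[\tfrac12\E S(\theta)-S(\theta)\right]
\leq2\,\E\sup_{\|\theta\|_\infty\leq1}\left[\xi\cdot\theta-\tfrac14\E S(\theta)\right]\leq3\gamma^{-20}m .
\]
Here we used (\ref{eq:noise}), and the bound $\|\xi\|_1\leq kn$ when (\ref{eq:noise}) fails. The supremum on the left is nonnegative. By Markov's inequality, with probability at least $0.9$ we have $S(\theta)\geq\frac D6\|\theta\|_*-\gamma^{-15}m\|\theta\|_\infty$ for all $\theta$. Combining this with (\ref{eq:noise}) for $\Delta$ and with $\|\theta\|_1\leq\sqrt k\|\theta\|_*$ yields
\begin{equation}\label{eq:flat}
\Phi(\theta)\leq o(1)S(\theta)+\gamma^{-12}m\|\theta\|_\infty\quad\text{for all }\theta.
\end{equation}

\emph{Step 3: Removing the last term on the core.} We adapt an expansion argument from \cite{ber08}. Let $\theta$ be supported on the core. Order the counters by decreasing $|\theta_c|$. Let $J$ consist of the first $s=\lfloor\gamma^{-10}m/2\rfloor$ counters, and let $\theta_J$ be the restriction of $\theta$ to $J$. For each reserve flow that meets $J$, call all its sockets \emph{trailing} except one that is first in this order.

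By (\ref{eq:sparse}), the first $i\leq s$ counters contain at most $2i$ trailing sockets. Any later block $J'$ of at most $s$ counters contains at most ${\rm ex}(J\cup J')\leq4s$. Hence, for every $i$, the first $i$ counters contain at most $6i$ trailing sockets. By summation by parts, the sum of $|\theta_c|$ over the trailing sockets is at most $6\|\theta\|_1$. Core counters have between $D/2$ and $2D$ reserve sockets, so
\[
S(\theta)\geq\tfrac D2\|\theta_J\|_1-12\|\theta\|_1,\qquad
S(\theta-\theta_J)\leq S(\theta)+2D\|\theta_J\|_1 .
\]
On the core, $|\Delta_c|\leq C\gamma^{2/3}$, so $\Phi(\theta_J)\leq o(1)D\|\theta_J\|_1$. Apply (\ref{eq:flat}) to $\theta-\theta_J$, whose entries have magnitude at most $\|\theta\|_1/s$. Adding the two bounds gives $\Phi(\theta)\leq o(1)(S(\theta)+\|\theta\|_1)$, and hence $\Phi(\theta)\leq o(1)S(\theta)$.

Dropping the inactive flows changes $S(\theta)$ by at most $3\|\theta\|_1$, and each core entry of $\Delta$ by at most $C$. Consequently,
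\[
|\Delta^*\cdot\theta|\leq\sum_{f\in\mathcal{R}}|a_f\cdot\theta|\quad\text{for all $\theta$ supported on the core.}
\]
The right-hand side is the support function of the compact convex set $\{\sum_f\bar u_fa_f \mid \bar u\in[-1,1]^{\mathcal{R}}\}$. This set therefore contains $\Delta^*$, which is property 4.
\end{IEEEproof}

Now expose the sockets of the reserve flows, the set of inactive flows with their sockets, and the numbers $d_{ct}$. Permuting the counters assigned to the active sockets of one class changes neither the atypical counters nor the core. Hence, given the exposed data, the $kn_t$ active sockets of class $t$ are matched uniformly to the slots of class $t$ in the core, independently over $t$. The conclusions of Lemma~\ref{lem:core} depend only on the exposed data. We fix data for which they hold, together with a vector $\bar u$.

\subsection{A Weighted Count of Solutions}

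Let $u_f\in\{-1,1\}$, $f\in\mathcal{R}$, be independent with means $\bar u_f$. For a core counter $c$, put
\[
r_c=\sum_{f\in\mathcal{R}}a_{cf}(\bar u_f-u_f),\qquad\alpha_c=r_c/d_c .
\]
Give each $f\in\mathcal{R}$ the size $x_f+u_f\geq0$, and each active main flow a size $\sigma_f\in\{0,\ldots,M\}$. By property 4 of Lemma~\ref{lem:core}, the new vector lies in $\mathcal{L}$ if and only if
\begin{equation}\label{eq:target}
\sum_{f\text{ active main}}a_{cf}\sigma_f=\mu d_c+r_c\quad\text{for every core counter }c.
\end{equation}
The right-hand side equals $\sum_{f\text{ active main}}a_{cf}x_f-\sum_{f\in\mathcal{R}}a_{cf}u_f$. It is an integer, and its sum over $c$ is divisible by $k$. Also, $|r_c|\leq4\eta\gamma$. Let $W_c$ and $B_c$ be given by Lemma~\ref{lem:local} for $(d_{ct})_t$ and $r_c$.

We call $u$ \emph{good} if, for all $t$,
\begin{equation}\label{eq:good}
\sum_cB_c^2\leq Cm,\qquad
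\Big|\sum_cd_{ct}\alpha_c\Big|\leq K\sqrt n,\qquad
\sum_{f\in\mathcal{R}}\Big(\sum_c\frac{a_{cf}d_{ct}\alpha_c}{d_c}\Big)^2\leq Cm .
\end{equation}
For suitable constants, $u$ is good with probability at least $1/2$. Indeed, $r_c$ is sub-Gaussian with variance parameter $\sum_fa_{cf}^2\leq6\eta\gamma$, so (\ref{eq:eta}) gives $\E B_c^2\leq2C_0^2$. The second sum is centered and has variance at most $Kn$. The third has expectation at most $C\gamma^{-2}\sum_{f,f'}(a_f\cdot a_{f'})^2\leq Cm$. Markov's inequality now applies.

Fix a good $u$. Label the slots of each core counter independently as in Lemma~\ref{lem:local}, and let $V$ be the total count vector. By (\ref{eq:good}), $\E V_{ti}$ is within $K\sqrt n$ of $kn_tq_i$. Its variance is at most $Kn$.

The vector $V$ lies in a coset of $\Lambda$. This coset contains a multiple of $k$, because the class totals and the label sum are divisible by $k$, and the labels $0$ and $1$ are available. By property 4 of Lemma~\ref{lem:local}, each counter contributes a factor of modulus at most $1-1/K$ to every nontrivial Fourier coefficient of $V$ modulo $k\Lambda$. So $V$ is asymptotically uniform modulo $k\Lambda$, and is divisible by $k$ with probability at least $1/K$. By Chebyshev's inequality and the pigeonhole principle, there is an integer vector $N=N(u)$ with
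\begin{equation}\label{eq:type}
|N_{ti}-n_tq_i|\leq K\sqrt n,\qquad\Pr(V=kN)\geq K^{-1}n^{-(\kappa-1)/2}.
\end{equation}

Let $\sigma$ be uniform among the assignments that give size $i$ to exactly $N_{ti}$ active main flows of class $t$. Through the matching, $\sigma$ labels all slots. Define
\[
Z_u=\E_\sigma\prod_cW_c(\sigma),\qquad Z=\E_u\left[\mathbf{1}\{u\text{ is good}\}Z_u\right].
\]
These are functions of the matching. If $Z>0$, then (\ref{eq:target}) has a solution, and the corresponding member of $\mathcal{L}$ differs from $\x$ on all of $\mathcal{R}$.

For a random matching, the slot labeling is uniform given its count vector $kN$. Thus, $\E Z_u$ equals $\Pr(V=kN)$ divided by the probability of the count vector $kN$ under independent labels with distribution $q$. The latter is at most $Kn^{-\kappa/2}$. By (\ref{eq:type}),
\begin{equation}\label{eq:firstmoment}
\E Z\geq\sqrt n/K .
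\end{equation}

\subsection{The Second Moment}

\begin{lemma}\label{lem:second}
For large $k$, we have $\E Z^2\leq Kn$.
\end{lemma}
\begin{IEEEproof}
Fix good $u$ and $u'$, and mark the quantities that belong to $u'$ by a prime. Draw $\sigma$ and $\sigma'$ independently, and let $\rho_t$ be their joint empirical distribution on class $t$. By (\ref{eq:type}), its marginals are within $K/\sqrt n$ of $q$. Put
\[
\delta=\max_t\|\rho_t-q\otimes q\|_\infty,\qquad F_c(\rho)=\E\left[W_c(\tau)W'_c(\tau')\right],
\]
where the pairs $(\tau_j,\tau'_j)$ are independent and have distribution $\rho_t$ in slots of class $t$.

Given $\sigma$ and $\sigma'$, the random matching produces these independent pairs conditioned on the event $\mathcal{A}$ that the total joint counts are $kn_t\rho_t$. Therefore,
\begin{equation}\label{eq:pair}
\E[Z_uZ_{u'}]=\E_\rho\left[\frac{\widetilde{\Pr}(\mathcal{A})}{\Pr(\mathcal{A})}\prod_cF_c(\rho)\right].
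\end{equation}
Here, $\widetilde{\Pr}$ is obtained by reweighting each counter by $W_cW'_c/F_c$, and terms with some $F_c=0$ are zero. Let $\kappa_2=|\T|(M^2+2M)$. The event $\mathcal{A}$ says that multinomial vectors equal their means, so Stirling's formula gives $\Pr(\mathcal{A})\geq K^{-1}n^{-\kappa_2/2}$.

There are $n^{O(1)}$ possible values of $\rho$. By the method of types, each has probability at most
\begin{equation}\label{eq:types}
n^{O(1)}\exp\Big(-\sum_tn_tI(\rho_t)\Big),
\end{equation}
where $I$ denotes mutual information. Fix a small constant $\zeta>0$. Call $\rho$ \emph{nondegenerate} if some $\rho_t$ has three noncollinear atoms of mass at least $\zeta$. In that case, the anticoncentration bound shows that the two label sums at a counter meet their targets with probability at most $C/\gamma$. Lemma~\ref{lem:local} then gives
\begin{equation}\label{eq:nondeg}
F_c(\rho)\leq CB_cB'_c .
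\end{equation}
We split (\ref{eq:pair}) into three parts, using a small constant $\delta_0$ that does not depend on $k$ or $\beta$.

\emph{Part 1: Degenerate $\rho$.} For small $\zeta$, every row of $\rho_t$ contains an atom of mass at least $\zeta$. These atoms are collinear, so each row contains exactly one. Thus $I(\rho_t)\geq H(q)-\eta$ for all $t$, if $\zeta$ is small and $n$ is large.

The marginals of $\rho_t$ tend to $q$, so $\E W'_c(\tau')\leq2$ and $F_c\leq2B_c\sqrt\gamma$. By (\ref{eq:good}) and (\ref{eq:loggamma}),
\[
\prod_cF_c\leq\exp\left(m(\tfrac12\ln\gamma+C)\right)\leq\exp\left(n(b/2+o(1))\right).
\]
By (\ref{eq:eta}) and (\ref{eq:types}), this part is exponentially small in $n$.

\emph{Part 2: Nondegenerate $\rho$ with $\delta>\delta_0$.} Pinsker's inequality gives $\sum_tn_tI(\rho_t)\geq n\delta_0^2/C$. By (\ref{eq:nondeg}) and (\ref{eq:good}), $\prod_cF_c\leq{\rm e}^{Cm}$. Since $\beta=o(1)$, this part is also exponentially small.

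\emph{Part 3: $\delta\leq\delta_0$.} We first bound the ratio in (\ref{eq:pair}). The entries of $\rho$ are now bounded below. So, under $\widetilde{\Pr}$, every table of joint counts at a counter whose two marginals are possible count vectors has probability at least $1/K$.

By property 4 of Lemma~\ref{lem:local}, the marginals vary in $2(\kappa-1)$ dimensions. For fixed marginals there is a table with positive entries, and exchanges on $2\times2$ subtables give $|\T|M^2$ further dimensions. The total is $\kappa_2-2$. Only finitely many supports occur, so at least $n/K$ counters have the same one. The anticoncentration bound gives
\begin{equation}\label{eq:ratio}
\widetilde{\Pr}(\mathcal{A})/\Pr(\mathcal{A})\leq Kn .
\end{equation}

Next, expand the polynomial $F_c$ around $q\otimes q$ as $F_c=1+F_c^{(1)}+F_c^{(\geq2)}$. By property 2 of Lemma~\ref{lem:local}, the linear term is
\[
F_c^{(1)}=\sum_td_{ct}\sum_{i,i'}\big(\rho_t(i,i')-q_iq_{i'}\big)(1+\alpha_ch_i)(1+\alpha'_ch_{i'}).
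\]
With $Y_t\triangleq\sum_cd_{ct}\alpha_c\alpha'_c$, it follows from (\ref{eq:good}) that
\begin{equation}\label{eq:linear}
\sum_cF_c^{(1)}\leq K\delta\sqrt n+C\delta\sum_t|Y_t| .
\end{equation}

To bound the remainder, suppose first that all marginals are exactly $q$, allowing $\rho_t$ to be a signed measure. Write $W_c=\sum_jW_{c,j}$ for the orthogonal (Hoeffding) decomposition in $L^2(q^{\otimes d_c})$, where $W_{c,j}$ collects the components that depend on exactly $j$ slots. The operator on $L^2(q)$ defined by $\rho_t$ fixes constants, and maps centered functions to centered functions with norm at most $C\delta$. The term of degree $j$ in $F_c$ therefore has magnitude at most $(C\delta)^j\|W_{c,j}\|_2\|W'_{c,j}\|_2$.

Apply the argument for (\ref{eq:nondeg}) to two copies of $W_c$ and the nondegenerate distribution $\frac12q\otimes q+\frac12{\rm diag}(q)$. This gives
\[
\sum_j2^{-j}\|W_{c,j}\|_2^2\leq CB_c^2 .
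\]
For small $\delta_0$, the Cauchy--Schwarz inequality now yields $|F_c^{(\geq2)}|\leq C\delta^2B_cB'_c$.

In general, a change of size $K/\sqrt n$ in $\rho$ makes the marginals equal to $q$. The polynomials $F_c^{(\geq2)}$ vanish to second order at $q\otimes q$ and come from a finite family. This change thus adds at most $K(\delta/\sqrt n+1/n)$ to the bound. Using $F_c\leq{\rm e}^{F_c-1}$, (\ref{eq:good}), and (\ref{eq:linear}), we get
\[
\prod_cF_c\leq\exp\Big(Cm\delta^2+C\delta\sum_t|Y_t|+K\delta\sqrt n+K\Big).
\]

Each $n_t\rho_t(i,i')$ is hypergeometric. Hoeffding's inequality and (\ref{eq:type}) give $\E_\rho\,{\rm e}^{\lambda n\delta^2}\leq K$ for some $\lambda>0$ that does not depend on $k$ or $\beta$. Since $\beta=o(1)$, the exponent above is at most $\lambda n\delta^2+C\sum_tY_t^2/n+K$. Combining the three parts with (\ref{eq:ratio}) gives
\[
\E[Z_uZ_{u'}]\leq Kn\exp\Big(C\sum_tY_t^2/n\Big).
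\]

It remains to average over $u$ and $u'$. For a fixed good $u'$,
\[
Y_t=\sum_{f\in\mathcal{R}}(\bar u_f-u_f)\sum_c\frac{a_{cf}d_{ct}\alpha'_c}{d_c}
\]
is centered. This is where the exact cancellation of the bias is used. By (\ref{eq:good}), $Y_t$ is sub-Gaussian with variance parameter $Cm=o(1)n$. H\"older's inequality over the classes gives $\E_u\exp(C\sum_tY_t^2/n)\leq2$ for large $k$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
The exposed data satisfy Lemma~\ref{lem:core} with probability at least $1/2$. Given such data, (\ref{eq:firstmoment}) and Lemma~\ref{lem:second} give $\Pr(Z>0)\geq(\E Z)^2/\E Z^2\geq1/K$, uniformly in the data. The theorem follows with $\eta'=\epsilon\eta/2$.
\end{IEEEproof}

\section{Structured Counter Braids}

By Lemma~\ref{lem:entropy}, no simple graph improves on the random ensemble to first order under MAP decoding. Under Maxwell decoding, the choice of graph matters. Let $\beta^*_{\rm M}(k)$ be the infimum number of counters per flow for reliable Maxwell decoding, over all sequences of simple graphs with left degree at most $k$.

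\begin{theorem}\label{th:design}
Let the size of a large flow have a fixed distribution with finite mean $\bar s$. As $\epsilon\to0$, both $\liminf_k\beta^*_{\rm M}(k)\ln k$ and $\limsup_k\beta^*_{\rm M}(k)\ln k$ are asymptotic to
\[
2H(P)\sim2\epsilon\ln(1/\epsilon).
\]
For the random ensemble, the corresponding limit is $2\Hg(\epsilon\bar s)\sim2\bar s\,\epsilon\ln(1/\epsilon)$.
\end{theorem}

We use the following consequence of Walzer's theorem on spatially-coupled hypergraphs \cite{wal21}. For each $\delta>0$, there are an integer $\ell$ and, for each large $N$, a distribution on sets of at most $\ell$ out of $N$ vertices, with two properties. First, each vertex is included with probability at most $2\ell/N$. Second, $(1-\delta)N$ independent sets are w.h.p.\ \emph{peelable}: they can be removed one at a time so that each has a vertex that lies in no other remaining set.

\begin{IEEEproof}
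Lemma~\ref{lem:entropy} gives the lower bound. For the upper bound, fix a small $\delta$, let $\epsilon$ be small, and put $L=\ln(1/\epsilon)$.

\emph{Step 1: Virtual flows.} Take $N=\lceil(1+2\delta)\epsilon n\rceil$ vertices, which we call bundles. Each flow joins an independent set of bundles drawn from the above distribution. The sets of the large flows are peelable w.h.p.

A bundle is oversized if it has more than $6\ell/\epsilon$ members. For small $\epsilon$, w.h.p.\ at most $\epsilon n$ flows lie in oversized bundles. Each of these flows is its own \emph{virtual flow}. In every other bundle, give the members distinct labels $p_f\in\{1,\ldots,R\}^d$, where $d=\lceil\sqrt L\rceil$ and $R=\lceil(6\ell/\epsilon)^{1/d}\rceil$. Form the $d+2$ virtual flows
\begin{equation}\label{eq:virtual}
\sum_fx_f,\qquad\sum_fp_{f,j}x_f\quad(1\leq j\leq d),\qquad\sum_f\|p_f\|^2x_f .
\end{equation}
This combines the moment test of \cite{gan06} with Behrend's use of convexity in high dimension \cite{beh46}.

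The virtual flows determine $\x$ among all nonnegative vectors. To see this, let $\x'$ have the same virtual flows, and suppose that it agrees with $\x$ on the large flows peeled so far. Let $f$ be the next one, so that it is the only unpeeled large flow in some bundle. If this bundle is oversized, then $x'_f=x_f$ directly. Otherwise, (\ref{eq:virtual}) gives
\[
\sum_{f'}\|p_{f'}-p_f\|^2x'_{f'}=\sum_{f'}\|p_{f'}-p_f\|^2x_{f'}=0,
\]
where the sums run over the unpeeled members. So $x'_{f'}=0$ for these $f'\neq f$, and the bundle total gives $x'_f=x_f$. Once all large flows are peeled, the bundle totals force the remaining sizes to be zero.

\emph{Step 2: Counting the virtual flows.} Group the virtual flows (\ref{eq:virtual}) by their index into $d+2$ families, each padded with zeros to length $N$. W.h.p., their averages are at most $\ell\bar s$, $\ell\bar sR$, and $\ell\bar sdR^2$, respectively. Since $\Hg(y)\leq\ln({\rm e}(1+y))$, the values of $\Hg$ at these $d+2$ bounds sum to at most
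\[
(d+2)\ln(2{\rm e}\ell\bar s)+d\ln R+\ln(dR^2)=L+O(\sqrt L).
\]
The flows in oversized bundles form one more family, which we also pad to length $N$. Its average is bounded.

Count each family with an independent copy of the random ensemble of left degree $k'$. By Lemma~\ref{lem:first}, for large $k'$ a total of $2N(L+O(\sqrt L))/\ln k'$ counters w.h.p.\ determines all virtual flows among nonnegative integer vectors.

W.h.p., no entry of these random matrices exceeds $2$. The composite map from flows to counters is then a nonnegative integer matrix. Its entries are at most $w_{\max}$, and it has at most $Ck'$ nonzero entries per column, where $w_{\max}$ and $C$ do not depend on $k'$ or $n$. Fix a realization whose failure probability vanishes.

\emph{Step 3: Removing the weights.} We use a coin weighing construction in the style of \cite{lin65,bsh09}. Choose $\nu$ so that at least $(1-\delta)2^\nu$ sets $S\subseteq\{1,\ldots,\nu\}$ satisfy $2^{|S|-1}\geq w_{\max}$. For each such $S$, take a separate group of $n$ flows with a copy of the composite matrix. For each row $c$, create $2^\nu$ counters $(c,y)$, $y\in\{0,1\}^\nu$, shared by all groups.

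Suppose that a flow of group $S$ has weight $w$ in row $c$. Choose $w$ strings of even parity in $\{0,1\}^S$, and join the flow to $(c,y)$ whenever the restriction of $y$ to $S$ is one of them. The resulting graph is simple, with left degree at most $2^\nu Ck'$.

Now sum the counters $(c,y)$ with signs $(-1)^{\sum_{j\in S}y_j}$. Groups whose set does not contain $S$ cancel, and group $S$ contributes $2^{\nu-|S|}$ times its weighted row $c$. The groups are therefore determined one at a time, in order of decreasing $|S|$. Their number does not depend on $n$, so all are determined w.h.p.

Taking $k'=\lfloor k/(2^\nu C)\rfloor$, we conclude that
\[
\limsup_{k\to\infty}\beta^*_{\rm M}(k)\ln k\leq\frac{1+2\delta}{1-\delta}\,2\epsilon\left(L+O(\sqrt L)\right),
\]
where the implied constant depends only on $\delta$ and $\bar s$. Let $\epsilon\to0$, and then $\delta\to0$.
\end{IEEEproof}

\section{Discussion and Future Work}

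The three thresholds can be far apart for heavy-tailed traffic. Suppose that a flow has at least $j$ packets with probability $j^{-3/2}$, $j\geq1$. The constants in Theorem~\ref{th:main} are then about $0.35$, $2.7$, and $3.5$. If the tail exponent is at most $1$, the mean is infinite, and $\beta_{\rm M}(k)/\beta_{\rm MAP}(k)\to\infty$.

These results also bear on the lack of threshold saturation reported in \cite{ros15,ros18}. For $\epsilon\leq1/2$ and large $k$, and in the examples of Corollary~\ref{cor:conj} with $k\geq4$, the area threshold lies beyond the reach of every decoder.

Several questions remain open. We have not determined $\beta_{\rm M}(k)$ for a fixed $k$, and our counterexamples do not cover $k\leq3$. The failure probability in Theorem~\ref{th:converse} is shown to be bounded away from zero, although we expect it to tend to one. Finally, for a general distribution the best constant over all graphs lies between $2H(P)$ and $2\Hg(\mu)$. The two bounds coincide for geometric flows, and Theorem~\ref{th:design} settles the limit of rare large flows with finite mean. We do not know whether Maxwell decoding can attain $2H(P)$ for a fixed power law.

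\end{document}
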